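\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Extremes of the free energy along the critical surface\\ of the MSK model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-species Sherrington--Kirkpatrick model without external field is critical on a whole hypersurface of variance profiles. We fix one sample of the Gaussian disorder and study the free energy as a function on this surface. The species are fixed in number and comparable in size, and the profiles range over a compact family of irreducible, possibly indefinite, matrices with a common zero pattern. We show that the centered free energy is logarithmically correlated down to the scale $N^{-1/6}$ and satisfies a joint central limit theorem. On a smooth $d$-dimensional patch its minimum is $-(\sqrt{2d}+o(1))\frac16\log N$ in probability, as for a Gaussian field. Its maximum obeys the Gaussian rule only for $d\le2$. For $d\ge3$ it takes the larger value $(1+\frac d2+o(1))\frac16\log N$.
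\end{abstract}

\section{Introduction}

In the Sherrington--Kirkpatrick (SK) model \cite{SK}, a configuration $\s\in\{-1,1\}^N$ has weight $\exp(\beta N^{-1/2}\sum_{i,j}g_{ij}\s_i\s_j)$, where the $g_{ij}$ are independent standard Gaussians. The free energy is the logarithm of the total weight. For $\beta<1/\sqrt2$ it has Gaussian fluctuations of order one \cite{ALR,CN}.

At the critical value $\beta=1/\sqrt2$, Chen and Lam \cite{ChenLam} bounded the variance by $O(\log^2N)$, and Schertzer \cite{Schertzer} lowered the bound to $\frac14\log N+O(1)$. Following work of Dey and Kang \cite{DeyKang} just above the critical temperature, Du and Huang \cite{DuHuang} proved that the variance is $\frac16\log N+O(1)$, that a central limit theorem holds, and that the overlap has order $N^{-1/3}$. Y.~Chen \cite{YChen} gave another proof of the variance formula, and the critical window is treated in \cite{CLSX}.

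The SK model has a single critical point. In the multi-species SK (MSK) model one can strengthen the interaction between two species, weaken it between two others, and remain critical. This note asks how the free energy of one sample responds to such changes, and how large or small it can be made.

\begin{definition}[MSK model and critical surface]\label{def:model}
Fix $k\ge1$ and a connected graph on $\{1,\dots,k\}$ with $m\ge1$ edges, loops allowed.
\begin{itemize}
\item The sites are partitioned into species $I_1,\dots,I_k$ of sizes $N_r\ge c_0N$, where $c_0>0$ is fixed.
\item An amplitude matrix is a symmetric $k\times k$ matrix $a$ whose entries are positive on the edges of the graph and zero elsewhere. Using the same independent standard Gaussians $(g_{ij})$ for every $a$, set
\[
H_a(\s)=\sum_{r,s=1}^k\frac{a_{rs}}{(4N_rN_s)^{1/4}}\sum_{i\in I_r,\,j\in I_s}g_{ij}\s_i\s_j,\qquad Z_N(a)=\sum_\s e^{H_a(\s)},\qquad F_N(a)=\log Z_N(a).
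\]
\item The critical surface is $\cC=\{a:\rho(a\circ a)=1\}$, where $\circ$ is the entrywise product and $\rho$ the spectral radius. It is a smooth manifold of dimension $m-1$. A $d$-dimensional patch is the image of a smooth embedding of $[0,1]^d$ into $\cC$.
\end{itemize}
\end{definition}

The usual parameters are an inverse temperature $\beta$, a variance profile $\Delta^2$ and the species densities $\Lambda_N=\diag(N_r/N)$. They are related to ours by $a\circ a=2\beta^2\Lambda_N^{1/2}\Delta^2\Lambda_N^{1/2}$, so $\cC$ is the set where $\beta=\rho(2\Lambda_N\Delta^2)^{-1/2}$. If $\Lambda_N=\Lambda+O(N^{-1})$, using $\Lambda$ instead changes $F_N$ by $O(N^{-1/2}\|g\|_{\rm op})$, uniformly on compact sets. This is invisible on the scales $\sqrt{\log N}$ and $\log N$.

The limiting free energy of the MSK model was found in \cite{Barra,Panchenko} for positive definite $\Delta^2$; see \cite{CIM} for the non-convex case. Dey and Wu \cite{DeyWu} proved a central limit theorem on the high temperature side of $\cC$. Our starting point is the note of Collins-Woodfin and Le \cite{CWL}, who showed that the variance at a point of $\cC$ is $O(\log^2N)$ when $\Delta^2$ is positive semi-definite. These works consider one profile at a time, and we know of no earlier study of the field $a\mapsto F_N(a)$ on $\cC$. Write
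\[
X_N(a)=F_N(a)-\E F_N(a),\qquad \ell=\tfrac16\log N .
\]

\begin{theorem}\label{thm:cov}
In the setting of Definition \ref{def:model}, let $K\subset\cC$ be compact.
\begin{enumerate}
\item Uniformly in $a,b\in K$, we have $\E F_N(a)=\log\E Z_N(a)-(\frac12+o(1))\ell$ and
\[
\Cov(F_N(a),F_N(b))=-\log\big(|a-b|+N^{-1/6}\big)+o(\log N).
\]
\item For fixed $\alpha>0$, uniformly in $a,b\in K$ with $|a-b|\ge N^{-1/6+\alpha}$,
\[
\Cov(F_N(a),F_N(b))=-\tfrac12\log\det(I-a\circ b)+o(1)=-\log|a-b|+O(1).
\]
\item Fix $p$ and let $a_1,\dots,a_p\in K$ depend on $N$. If $-\ell^{-1}\log(|a_i-a_j|+N^{-1/6})\to\Sigma_{ij}$ for all $i,j$, then $(X_N(a_i)/\sqrt\ell)_{i\le p}$ converges in law to $\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{theorem}

A log-correlated Gaussian field of variance $\ell$ in dimension $d$ has extremes $\pm\sqrt{2d}\,\ell$ to leading order, and so do many fields that are only approximately Gaussian \cite{Arguin}. Our main result is that the critical free energy breaks this rule on one side, from dimension three on.

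\begin{theorem}\label{thm:max}
In the setting of Definition \ref{def:model}, let $K\subset\cC$ be a $d$-dimensional patch with $d\ge1$. Then, in probability,
\[
\frac1\ell\min_{a\in K}X_N(a)\to-\sqrt{2d},\qquad
\frac1\ell\max_{a\in K}X_N(a)\to
\begin{cases}\sqrt{2d},&d\le2,\\[2pt] 1+\dfrac d2,&d\ge3.\end{cases}
\]
\end{theorem}

For example, let $k\ge2$, let all entries of $a$ be positive, and let $K$ have the full dimension $k(k+1)/2-1$. At each given $a\in K$ the ratio $Z_N(a)/\E Z_N(a)$ is $N^{-1/12+o(1)}$ in probability, while
\[
\max_{a\in K}\frac{Z_N(a)}{\E Z_N(a)}=N^{k(k+1)/24+o(1)}.
\]

Here is an informal explanation. A patch contains about $e^{d\ell}$ distinguishable profiles. The probability that $X_N(a)\ge z\ell$ has the Gaussian form $e^{-z^2\ell/2}$ only up to $z=2$, and is about $e^{-(2z-2)\ell}$ afterwards. Solving $2z-2=d$ gives the second branch. The special role of replica number two at the critical temperature appears in the physics work of Parisi and Rizzo \cite{ParisiRizzo}. For another log-correlated field whose maximum has a non-Gaussian constant, see Cook and Zeitouni \cite{CookZeitouni}.

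\subsection{Proof set-up}

Put $n=N^{1/6}=e^\ell$. All estimates are uniform over points of $K$ and over time parameters. Constants $c,C>0$ never depend on $N$. A constant that multiplies a small parameter $\delta$ or $\kappa$ in an exponent does not depend on that parameter.

A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$. For deterministic $V\ge N^{-C}$, we write $U\prec V$ or $U=O_\prec(V)$ if $\PP(|U|>n^\kappa V)$ is negligible for every $\kappa>0$. When $U$ depends on replicas, the probability includes their sampling from the Gibbs measure $\ip\cdot$. We use this notation only for variables with polynomially bounded moments. For these it is equivalent to $\|U\|_p=O(n^\kappa V)$ for all $p$ and $\kappa$, so it passes to Gibbs averages and time integrals.

For $\tau\in\{-1,1\}^N$ define $x(\tau)\in\R^k$ by $x_r(\tau)=N_r^{-1/2}\sum_{i\in I_r}\tau_i$. The overlap vector of two configurations is $x=x(\s\s')$, with the product taken site by site, and
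\begin{equation}
\E H_a(\s)H_b(\s')=\tfrac12x^T(a\circ b)x .
\end{equation}
When $a\in K$ is fixed, we write $A=a\circ a$, let $w$ be its positive unit eigenvector, and put $x_\perp=x-(w\cdot x)w$. For $i\in I_r$ and $j\in I_s$ we set $\lambda_{ij}=A_{rs}/\sqrt{N_rN_s}$ and $\omega_i=w_r/\sqrt{N_r}$. Criticality means that
\begin{equation}\label{eq:perron}
\sum_i\omega_i\lambda_{ij}=\omega_j,\qquad\text{and we have}\quad\sum_i\omega_i^2=1 .
\end{equation}

As in Comets and Neveu \cite{CN}, we realize $g_{ij}$ as the time-one value of a Brownian motion $g_{ij}(t)$, with filtration $(\cF_t)$. Let $H_{a,t}$ be the corresponding Hamiltonian and
\[
L_t(a)=2^{-N}\sum_\s\exp\big(H_{a,t}(\s)-\tfrac12\Var H_{a,t}(\s)\big),\qquad L(a)=L_1(a)=\frac{Z_N(a)}{\E Z_N(a)} .
\]
By It\^o's formula, $\log L_t(a)=M_t(a)-\frac12[M(a)]_t$ for continuous martingales with
\begin{equation}\label{eq:bracket}
\frac{d}{dt}[M(a),M(b)]_t=\tfrac12\ip{x^T(a\circ b)x},
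\end{equation}
where $\s$ and $\s'$ are sampled from the Gibbs measures of $H_{a,t}$ and $H_{b,t}$.

More generally, for $0\le u\le t\le1$, a \emph{coupled pair} consists of two systems with amplitudes $a,b\in K$ whose disorder entries have variance $t$, corresponding entries having covariance $u$. Here $x$ is the overlap vector of one replica from each system, and we write
\[
B=u\,a\circ b,\qquad \eps=1-\rho(B),\qquad \xi=(I-B)^{1/2}x,\qquad \Gamma_u(a,b)=-\tfrac12\log\det(I-B).
\]
Formula \eqref{eq:bracket} involves the case $u=t$. The case $t=1$ appears in the Gaussian covariance identity
\begin{equation}\label{eq:chatterjee}
\Cov(F_N(a),F_N(b))=\frac12\int_0^1\E\ip{x^T(a\circ b)x}\,du ,
\end{equation}
which is the polarized form of the identity of Chatterjee \cite{Chatterjee} used in \cite{ChenLam,CWL}.

We quote two facts about a convex Lipschitz function $G$ of a finite-dimensional Gaussian vector. First, Ehrhard's inequality \cite{Ehrhard} implies that $s\mapsto\Phi^{-1}(\PP(G\le s))$ is concave, where $\Phi$ is the normal distribution function. Second, W.-K.~Chen \cite[Theorem 1]{WKChen} proved that
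\[
\Psi_G(\gamma)=\gamma^{-1}\log\E e^{\gamma G},\qquad\Psi_G(0)=\E G,
\]
is convex on $\R$. If $W=e^G$ has mean one, then $\Psi_G(1)=0$, and comparison with the line through the values at $1$ and $2$ gives
\begin{equation}\label{eq:convex}
\E W^\gamma\le(\E W^2)^{\gamma(\gamma-1)/2}\quad\text{for }\gamma\in(-\infty,0]\cup[1,2],\qquad \E\log W\ge-\tfrac12\log\E W^2 .
\end{equation}

This convexity was applied to the critical SK model in \cite{Schertzer,YChen}. The paper \cite{YChen} also uses the information-percolation bound of \cite{AbbeBoix,PW}, which we need in a version for exponential moments. Our use of Ehrhard's inequality to control a lower tail follows Paouris and Valettas \cite{PV}. The truncated second moment method is standard for log-correlated fields, and our version is close to that of \cite{Berestycki}. For $d\ge3$, however, we apply it to a two-replica martingale instead of an exponential tilt of the field.

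\subsection{Beyond the leading order}

Theorem \ref{thm:max} gives only the leading term. We do not identify the corrections or the limit laws, which we expect to differ between $d<2$, $d=2$ and $d>2$. Compactness of $K$ is used to keep the top eigenvalue of $a\circ b$ uniformly separated from the others. This separation can fail near a reducible profile, so we make no claim about the extremes over all of $\cC$.

\section{Proof}

The theorems rest on three estimates. The first describes the overlaps up to events of negligible probability. This precision is what allows us to change the measure later.

\begin{lemma}\label{lem:overlap}
\begin{enumerate}
\item For every coupled pair, $|\xi|\prec1$. For two replicas of one system $H_{a,t}$, we have $|x|\prec n$ and $|x_\perp|\prec1$.
\item Fix $\delta\in(0,1)$. For coupled pairs with $\eps\ge n^{-2+2\delta}$, we have $\|\ip{\xi\xi^T}-I\|\prec n^{-\delta/2}$.
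\end{enumerate}
\end{lemma}

The second shows that a patch has at most about $n^d$ distinguishable points.

\begin{lemma}\label{lem:net}
Let $K$ be a $d$-dimensional patch and $\delta>0$. There is a deterministic set $\cA\subset K$ with $|\cA|\le Cn^{d(1+\delta)}$ such that, outside a negligible event, every value of $\log L$ on $K$ is within $1$ of one of its values on $\cA$.
\end{lemma}

The third shows that every level above $n^{3/2}$ contributes at least about $n$ to the second moment. This is the source of the non-Gaussian maximum.

\begin{lemma}\label{lem:window}
There is a constant $C_0$ such that, for every fixed $y>3/2$,
\[
\E\big[L(a)^2;\ |\log L(a)-y\ell|\le C_0\big]\ge n^{1-o(1)} .
\]
\end{lemma}

We also need some elementary bounds.

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item For $a,b\in K$, we have $c|a-b|^2\le1-\rho(a\circ b)\le C|a-b|^2$, and the other eigenvalues of $a\circ b$ lie in $[-1,1-c]$. Hence $\Gamma_u(a,b)=-\frac12\log(1-u+|a-b|^2)+O(1)$.
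\item Suppose a random vector $X$ satisfies $\E e^{h\cdot X}\le De^{v|h|^2/2}$ for all $h$. If $S$ is symmetric and its positive part satisfies $vS_+<I$, then $\E e^{X^TSX/2}\le D\det(I-vS_+)^{-1/2}$.
\item We have $2^{-N}\sum_\tau e^{|x(\tau)|^2/2}\le2N^{k/2}$ and $\E L_t(a)^2\le C(1-t)^{-1/2}$. Moreover, $\E L_t(a)^{\pm2}\le N^C$ for all $t\le1$.
\end{enumerate}
\end{lemma}

We first derive the theorems from these lemmas. Fix $\delta\in(0,\frac14)$ and define two times on either side of the critical window,
\[
t_-=1-n^{-2(1-\delta)},\qquad t_+=1-n^{-2(1+\delta)} .
\]
Since $\partial_u\Gamma_u(a,b)=\frac12\operatorname{Tr}[(a\circ b)(I-B)^{-1}]$, Lemma \ref{lem:overlap}(2) gives
\begin{equation}\label{eq:rate}
\tfrac12\ip{x^T(a\circ b)x}-\partial_u\Gamma_u(a,b)\prec n^{-\delta/2}\eps^{-1}\qquad\text{if }\eps\ge n^{-2+2\delta}.
\end{equation}
Integrating \eqref{eq:bracket} and using $\eps\ge1-t$, we obtain
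\begin{equation}\label{eq:QV}
\sup_{t\le t_-}\big|[M(a),M(b)]_t-\Gamma_t(a,b)\big|\prec n^{-\delta/2}.
\end{equation}
By Lemma \ref{lem:overlap}(1), $[M]_1-[M]_{t_+}\prec n^{-2\delta}$. The Burkholder--Davis--Gundy inequality then yields
\begin{equation}\label{eq:last}
\log L(a)-\log L_{t_+}(a)\prec n^{-\delta}.
\end{equation}
Next, $\E L_{t_+}^2\le Cn^{1+\delta}$. From \eqref{eq:convex} and \eqref{eq:last}, letting $\delta\to0$ for the second bound,
\begin{equation}\label{eq:moments}
\E L_{t_+}(a)^\gamma\le Cn^{(1+\delta)\gamma(\gamma-1)/2}\quad(\gamma\le0\text{ or }1\le\gamma\le2),\qquad \E\log L(a)\ge-(\tfrac12+o(1))\ell .
\end{equation}

Finally, fix real $\gamma_1,\dots,\gamma_p$ and put $Q=\frac12\sum_{i,j}\gamma_i\gamma_j\Gamma_{t_-}(a_i,a_j)-\frac12\sum_i\gamma_i\Gamma_{t_-}(a_i,a_i)$. We claim that
\begin{equation}\label{eq:laplace}
\E\prod_iL_{t_-}(a_i)^{\gamma_i}\ge ce^Q,\qquad\text{and}\qquad \E\prod_iL_{t_-}(a_i)^{\gamma_i}\le Ce^Q\quad\text{if }\sum_i|\gamma_i|\le1 .
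\end{equation}
Let $T$ be the minimum of $t_-$ and the first time that some $[M(a_i),M(a_j)]_t$ differs from $\Gamma_t(a_i,a_j)$ by $1$. Let $\mathcal E$ be the stochastic exponential of $\sum_i\gamma_iM(a_i)$ at time $T$. The stopped bracket is $O(\ell)$, so $\E\mathcal E=1$ and $\E\mathcal E^2\le N^C$. By \eqref{eq:QV} the event $\{T<t_-\}$ is negligible, and so $\E[\mathcal E;T=t_-]=1-o(1)$. On $\{T=t_-\}$ the product in \eqref{eq:laplace} equals $\mathcal Ee^{Q+O(1)}$, which gives the lower bound. If $\sum|\gamma_i|\le1$, the product has second moment at most $N^C$ by H\"older's inequality and Lemma \ref{lem:elem}(3). Then $\{T<t_-\}$ contributes negligibly, which gives the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:cov}]
In part 2 we have $\eps\ge c(1-u+|a-b|^2)\ge n^{-2+2\delta}$ for all $u\in[0,1]$, provided $\delta$ is small. Insert \eqref{eq:rate} in \eqref{eq:chatterjee} and use $\int_0^1\eps^{-1}du=O(\ell)$ and Lemma \ref{lem:elem}(1).

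Now take $a_1,\dots,a_p$ as in part 3, and numbers $\theta_i\ge0$ with $s=\sum\theta_i\le1$. Put $q=\theta^T\Sigma\theta$. The variable $G=\sum\theta_i\log L(a_i)$ is a convex function of $g$. On the positive orthant, $\prod y_i^{\theta_i}$ is concave and $\prod y_i^{-\theta_i}$ is convex. By the conditional Jensen inequality, replacing $L$ by $L_{t_-}$ can therefore only increase $\Psi_G(1)$ and $\Psi_G(-1)$. We have $\Gamma_{t_-}(a_i,a_j)/\ell\to\min(\Sigma_{ij},1-\delta)$. Applying \eqref{eq:laplace} with $\delta\to0$, and \eqref{eq:moments}, we get
\[
\Psi_G(\pm1)\le\tfrac12(\pm q-s+o(1))\ell,\qquad \Psi_G(0)\ge-\tfrac12(s+o(1))\ell .
\]
Convexity of $\Psi_G$ forces $\Psi_G(0)=-\frac12(s+o(1))\ell$. It also places $(\Psi_G(\gamma)-\Psi_G(0))/\gamma$ between $\Psi_G(0)-\Psi_G(-1)$ and $\Psi_G(1)-\Psi_G(0)$ for $0<|\gamma|\le1$. Hence
\begin{equation}\label{eq:mgf}
\log\E e^{\gamma(G-\E G)}=\tfrac12\gamma^2(q+o(1))\ell\qquad\text{uniformly in }|\gamma|\le1 .
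\end{equation}
Letting $\gamma\to0$ gives $\Var G=(q+o(1))\ell$. Part 1 follows by polarization. It holds uniformly because every sequence of pairs has a subsequence along which $\Sigma$ exists.

For part 3, take $\gamma=z/\sqrt\ell$ in \eqref{eq:mgf} with $z\in\R$ fixed. Each $X_N(a_i)/\sqrt\ell$ has bounded exponential moments of all orders. Any limit law therefore has an entire Laplace transform, which agrees with that of $\mathcal N(0,\Sigma)$ on the positive orthant and hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
By Theorem \ref{thm:cov}, $X_N(a)=\log L(a)+(\frac12+o(1))\ell$ uniformly on $K$, so we work with $\log L$. A \emph{grid} will mean the image in $K$ of a cubic grid in $[0,1]^d$.

\medskip\noindent\emph{Step 1: first moment bounds.}
For $\gamma<0$ or $\gamma\in[1,2]$, put $y(\gamma)=d/\gamma+(\gamma-1)/2$. Fix $z>0$. Lemma \ref{lem:net}, \eqref{eq:last}, \eqref{eq:moments} and Markov's inequality give, for small $\delta$ and large $N$,
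\begin{equation}\label{eq:upper}
\PP\Big(\max_K\gamma\log L\ge(\gamma y(\gamma)+z)\ell\Big)\le Cn^{(1+\delta)(d+\gamma(\gamma-1)/2)-\gamma y(\gamma)-z}\le n^{-z/2}.
\end{equation}
We have $y(\pm\sqrt{2d})=\pm\sqrt{2d}-\frac12$ and $y(2)=\frac{d+1}2$. Use $\gamma=-\sqrt{2d}$ for the minimum and $\gamma=\min(\sqrt{2d},2)$ for the maximum. This shows that the field does not go beyond the stated values. It remains to show that it reaches them.

\medskip\noindent\emph{Step 2: a two-point bound.}
Let $a\ne b$, and let $W(a),W(b)$ be positive continuous martingales started at $1$ such that
\begin{equation}\label{eq:decouple}
\frac d{dt}[\log W(a),\log W(b)]_t\prec|a-b|^{-2}.
\end{equation}
Fix $\kappa>0$, and let $R\ge1$ and $u\in[0,1]$ with $1-u\le n^{-\kappa}|a-b|^2$. Suppose that $0\le Y(\cdot)\le\min(W_1(\cdot),N^C)$ at both points, and that $Y(a)=0$ whenever $W_u(a)>R$. Then
\begin{equation}\label{eq:pair}
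\E Y(a)Y(b)\le(1+o(1))R .
\end{equation}
Indeed, let $V_t$ be the covariation in \eqref{eq:decouple} accumulated over $[u,t]$. Then $V_1\le n^{-\kappa/2}$ outside a negligible event, and that event contributes $o(1)$. The process $W_t(a)W_t(b)e^{-V_t}$ is a positive local martingale on $[u,1]$, hence a supermartingale. The left side of \eqref{eq:pair} is thus at most $(1+o(1))\E[W_u(a)W_u(b);W_u(a)\le R]+o(1)$, and $\E W_u(b)=1$.

\medskip\noindent\emph{Step 3: Gaussian extremes at time $t_-$.}
Fix $\gamma$ with $\gamma^2<2d$. Let $\cA$ be a grid of mesh of order $1/n$, and put $t_0=1-n^{-2\delta}$. For $a\in\cA$, let $T$ be the stopping time defined after \eqref{eq:laplace} for the single point $a$. Let $W(a)$ be the stochastic exponential of $\gamma(M_{t\wedge T}-M_{t\wedge t_0\wedge T})$. Condition \eqref{eq:decouple} follows from \eqref{eq:bracket}, because $|x|^2\le|\xi|^2/\eps\prec|a-b|^{-2}$.

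Under the measure $W_1(a)\PP$, Girsanov's theorem shows that
\[
\widetilde M_t=M_{t\wedge T}-\gamma\big([M]_{t\wedge T}-[M]_{t\wedge t_0\wedge T}\big)
\]
is a martingale with bracket $O(\ell)$. The event $\{T<t_-\}$ is still negligible, since $\E W_1^2\le N^C$. So the event $E(a)=\{T=t_-,\ \sup_t|\widetilde M_t|\le\ell^{2/3}\}$, which lies in $\cF_{t_-}$, has probability $1-o(1)$ under this measure. Thus $Y(a)=W_1(a)\one_{E(a)}$ has mean $1-o(1)$ under $\PP$. On $E(a)$, for any fixed $\kappa>0$ and large $N$,
\begin{equation}\label{eq:onE}
W_t(a)\le n^\kappa\big(1-(t\wedge t_-)\big)^{-\gamma^2/4}\ \text{ for all }t,\qquad \big|\log L_{t_-}(a)-(\gamma-\tfrac12)\ell\big|\le C\delta\ell .
\end{equation}

Apply \eqref{eq:pair} with $1-u=n^{-\kappa}|a-b|^2$. If $|a-b|\ge n^{-\delta+\kappa/2}$, then $u\le t_0$, so $W_u=1$ and $\E Y(a)Y(b)\le1+o(1)$. For the other pairs we get $\E Y(a)Y(b)\le n^{C\kappa}(|a-b|+1/n)^{-\gamma^2/2}$; when $a=b$ this follows directly from \eqref{eq:onE}. These close pairs contribute at most $n^{C\kappa-\delta(d-\gamma^2/2)}$ to the average over $\cA^2$, which is $o(1)$ for small $\kappa$. Hence $|\cA|^{-1}\sum_aY(a)\to1$ in $L^2$. With probability tending to one, there is then an $\cF_{t_-}$-measurable point $\hat a\in\cA$ satisfying \eqref{eq:onE}.

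\medskip\noindent\emph{Step 4: the minimum, and the maximum for $d\le2$.}
The ratio $L(\hat a)/L_{t_-}(\hat a)$ has conditional mean one, so it is at most $n^\delta$ with probability tending to one. Taking $\gamma=-\sqrt{2d}+\delta$ and letting $\delta\to0$ settles the minimum.

If $d\le2$, put $\gamma_0=\sqrt{2d}\in(1,2]$ and take $\gamma=\gamma_0-\delta$. By \eqref{eq:moments} and Markov's inequality, with probability tending to one,
\[
\sum_{a\in\cA}\E[L_{t_+}(a)^{\gamma_0}\mid\cF_{t_-}]\le n^{d+\gamma_0(\gamma_0-1)/2+C\delta}=n^{\gamma_0(\gamma_0-1/2)+C\delta}.
\]
Condition on $\cF_{t_-}$. Then $G=\log(L_{t_+}(\hat a)/L_{t_-}(\hat a))$ is a convex function of the Gaussian increments. It satisfies $\Psi_G(1)=0$, and $\Psi_G(\gamma_0)\le C\delta\ell$ by the last display and \eqref{eq:onE}. Convexity gives $\Psi_G(-1)\ge-2\Psi_G(\gamma_0)/(\gamma_0-1)$, so $\E[e^{-G}\mid\cF_{t_-}]\le n^{C\delta}$. By Markov's inequality and \eqref{eq:last}, which holds simultaneously on $\cA$, we have $\log L(\hat a)\ge(\gamma_0-\frac12-C\delta)\ell$ with probability tending to one. Let $\delta\to0$.

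\medskip\noindent\emph{Step 5: a two-replica martingale.}
From now on $d\ge3$ and $y=(d+1)/2$. Let $\Omega_a$ be the event in Lemma \ref{lem:window}. Fix a small $\kappa>0$ and define
\[
\cB_a=\{x:|w\cdot x|\le n^{1+\kappa},\ |x_\perp|\le n^\kappa\},\qquad D_a=\E\big[L(a)^2\ip{\one_{\cB_a}(x)}\big],
\]
\[
W_t(a)=D_a^{-1}\,\E\big[L(a)^2\ip{\one_{\cB_a}(x)}\mid\cF_t\big].
\]
Write $\pi(\tau)=2^{-N}e^{x(\tau)^TAx(\tau)/2}$. Then $\mu_a(\s,\s')=D_a^{-1}2^{-N}\pi(\s\s')\one_{\cB_a}(x(\s\s'))$ is a probability measure, and
\begin{equation}\label{eq:W}
W_t(a)=\sum_{\s,\s'}\mu_a(\s,\s')\exp\Big(H_{a,t}(\s)+H_{a,t}(\s')-\tfrac12\Var\big(H_{a,t}(\s)+H_{a,t}(\s')\big)\Big).
\end{equation}

For $z\in\R^k$, let $p_z$ be the product measure proportional to $e^{z\cdot x(\tau)}$. Since $\cosh v\le e^{v^2/2}$, we have $p_z(\tau)\ge2^{-N}e^{z\cdot x-|z|^2/2}$. For $x\in\cB_a$ the unit ball around $x$ lies in $2\cB_a$, and $x^TAx\le|x|^2$. Therefore
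\begin{equation}\label{eq:mixture}
\pi(\tau)\one_{\cB_a}(x(\tau))\le C\int_{2\cB_a}p_z(\tau)\,dz,\qquad\text{and so}\quad D_a\le Cn^{1+k\kappa}.
\end{equation}
By Lemma \ref{lem:overlap}(1), $\ip{\one_{\cB_a}}\ge\frac12$ outside a negligible event. As $L\le N^C$ on $\Omega_a$, Lemma \ref{lem:window} gives
\begin{equation}\label{eq:Wone}
D_a\ge n^{1-\kappa},\qquad \E[W_1(a);\Omega_a]\ge cn^{-(k+1)\kappa},\qquad W_1(a)\le Cn^{d+\kappa}\ \text{ on }\Omega_a .
\end{equation}

Sample $(\s^1,\s^2)$ from $\mu_a$ and, independently, $(\s^3,\s^4)$ from $\mu_b$. Let $X\in\R^{4k}$ list the vectors $x^{jl}=x(\s^j\s^l)$ for $j\in\{1,2\}$ and $l\in\{3,4\}$. We claim that, with $\theta=Cn^{-2+\kappa}$,
\begin{equation}\label{eq:subg}
\E e^{h\cdot X}\le n^{C\kappa}e^{(1+\theta)^2|h|^2/2}.
\end{equation}
Condition on $\s^3,\s^4$. By \eqref{eq:mixture} and \eqref{eq:Wone}, at the cost of a factor $n^{C\kappa}$ we may take $\s^1$ uniform and $\tau=\s^1\s^2$ independent of it with law $p_z$, for some $z\in2\cB_a$. The sites are then independent, $|\E\tau_i|\le\theta$, and
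\[
\E e^{v_1\s^1_i+v_2\s^2_i}=\cosh v_1\cosh v_2\,(1+\E\tau_i\tanh v_1\tanh v_2)\le e^{(1+\theta)(v_1^2+v_2^2)/2}.
\]
At a site $i\in I_r$ we have $v_j=N_r^{-1/2}(h^{j3}_r\s^3_i+h^{j4}_r\s^4_i)$. Since $x(\s^3\s^4)\in\cB_b$, the sum of $v_1^2+v_2^2$ over all sites is at most $(1+\theta)|h|^2$. This proves \eqref{eq:subg}.

Let $\ip\cdot^*$ be the average over $(\s^1,\dots,\s^4)$ with weights proportional to the product of the summands in \eqref{eq:W} for $a$ and for $b$. For any function $\varphi$,
\[
\E\big[W_t(a)W_t(b)\ip{\varphi(X)}^*\big]=\E_{\mu_a\otimes\mu_b}\Big[\varphi(X)\exp\Big(\frac t2\sum_{j,l}(x^{jl})^T(a\circ b)x^{jl}\Big)\Big].
\]
We bound the right side using \eqref{eq:subg} and Lemma \ref{lem:elem}(1),(2), in two cases.

First take $a=b$ and $\varphi=1$. For $1-t\ge n^{-2+2\kappa}$ we get $\E W_t^2\le n^{C\kappa}(1-t)^{-2}$. Since $\log W_t$ is convex in the disorder, \eqref{eq:convex} gives
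\begin{equation}\label{eq:threehalves}
\E W_t(a)^{3/2}\le n^{C\kappa}(1-t)^{-3/4}\qquad\text{if }1-t\ge n^{-2+2\kappa}.
\end{equation}

Next take $|a-b|\ge n^{-1+\kappa}$ and $\varphi=\exp(c|a-b|^2|X|^2)$ with $c$ small. As $\theta=o(|a-b|^2)$, the right side is at most $N^C$ for all $t\le1$. Moreover, for every fixed $D$,
\[
\PP(W_t<N^{-2D})\le\PP(W_1<N^{-D})+\PP(W_1>N^DW_t)\le N^{C-D}.
\]
Here we used Lemma \ref{lem:elem}(3) and the bound $W_1\ge L^2/(2D_a)$, valid outside a negligible event. Markov's inequality now gives $|X|^2\prec|a-b|^{-2}$ under $\E\ip\cdot^*$. The derivative in \eqref{eq:decouple} equals $\frac12\sum_{j,l}\ip{(x^{jl})^T(a\circ b)x^{jl}}^*$, so \eqref{eq:decouple} holds for these pairs.

\medskip\noindent\emph{Step 6: the maximum for $d\ge3$.}
Let $\cA$ now be a grid of mesh of order $n^{-1+2\kappa}$. Let $\mathcal U$ be the set of times $u=1-2^{-j}$, $j\ge0$, with $1-u\ge n^{-2+2\kappa}$. Put
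\[
R(u)=n^{C_1\kappa}(1-u)^{-3/2},\qquad Y(a)=W_1(a)\one_{\Omega_a}\one\{W_u(a)\le R(u)\text{ for all }u\in\mathcal U\}.
\]
By \eqref{eq:threehalves}, $\E[W_1;W_u>R(u)]\le R(u)^{-1/2}\E W_u^{3/2}\le n^{(C-C_1/2)\kappa}$. Since $|\mathcal U|=O(\ell)$, a large constant $C_1$ and \eqref{eq:Wone} give $\E Y(a)\ge n^{-C\kappa}$.

For distinct $a,b\in\cA$, choose $u\in\mathcal U$ with $1-u\le n^{-\kappa}|a-b|^2<2(1-u)$. Then \eqref{eq:pair} gives $\E Y(a)Y(b)\le n^{C\kappa}|a-b|^{-3}$. Because $d\ge3$, the average of $|a-b|^{-3}$ over distinct pairs is $O(\ell)$. On the diagonal, $\E Y(a)^2\le Cn^{d+\kappa}\le n^{C\kappa}|\cA|$. So $|\cA|^{-1}\sum_aY(a)$ has second moment at most $n^{C\kappa}$. By the Cauchy--Schwarz inequality it is positive with probability at least $n^{-C\kappa}$. Since $\kappa$ is arbitrary, $G=\max_K\log L$ satisfies
\begin{equation}\label{eq:weak}
\PP(G\ge y\ell-C_0)\ge n^{-o(1)}.
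\end{equation}

Finally, $G$ is a convex function of $g$, so $\psi(s)=\Phi^{-1}(\PP(G\le s\ell))$ is concave. Fix $z>0$. By \eqref{eq:weak}, $\psi(y-z)\le o(\sqrt\ell)$. By \eqref{eq:upper} with $\gamma=2$, $\psi(y+z)\ge c\sqrt{z\ell}$. Hence
\[
\psi(y-3z)\le2\psi(y-z)-\psi(y+z)\to-\infty .
\]
That is, $G>(y-3z)\ell$ with probability tending to one.
\end{proof}

It remains to prove the lemmas. We start with the elementary one, which the others use.

\begin{proof}[Proof of Lemma \ref{lem:elem}]
The matrices $a\circ b$ form a compact family of irreducible, nonnegative, symmetric matrices. By the Perron--Frobenius theorem, the top eigenvalue is uniformly separated from the others and the entries of its unit eigenvector are uniformly positive.

The matrix $P_{rs}=a_{rs}^2w_s/w_r$ is stochastic. Define $P'$ from $b$ in the same way. Then $a\circ b$ is diagonally similar to the matrix $(\sqrt{P_{rs}P'_{rs}})$, whose row sums are $1-\frac12\sum_s(\sqrt{P_{rs}}-\sqrt{P'_{rs}})^2$. The spectral radius is the average of these row sums against the left Perron vector. So $1-\rho(a\circ b)$ is comparable to $|P-P'|^2$. The map $a\mapsto P$ is smooth and has the smooth inverse $a_{rs}=(P_{rs}P_{sr})^{1/4}$ on the edges, so it is bi-Lipschitz on $K$. This proves part 1.

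Part 2 is the Gaussian linearization used in \cite{CWL}: bound $e^{X^TSX/2}$ by $\E_he^{h\cdot X}$ with $h\sim\mathcal N(0,S_+)$, and integrate over $X$ first.

For uniform $\tau$, the vector $x(\tau)$ satisfies the hypothesis of part 2 with $D=v=1$. Since $|x|^2\le N$, the choice $S=(1-1/N)I$ gives the first bound of part 3. We have $\E L_t^2=2^{-N}\sum_\tau e^{tx^TAx/2}$, so the choice $S=tA$ gives the second. The first bound also shows that $\E L_t^2\le2N^{k/2}$, and then \eqref{eq:convex} controls $\E L_t^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}, part 1]
Let $L^1,L^2$ be the normalized partition functions of the coupled pair. Then
\[
\E\big[L^1L^2\ip{e^{|\xi|^2/2}}\big]=2^{-N}\sum_\tau e^{|x(\tau)|^2/2}\le N^C .
\]
Also $\PP(L^1L^2<N^{-D})\le N^{C-D}$ for every $D$, by Lemma \ref{lem:elem}(3). Markov's inequality gives $|\xi|\prec1$. With $a=b$ and $u=t$, the spectral gap of $A$ then gives $|x_\perp|\prec1$.

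Put $h=N^{-2/3}$. By the same argument and the symmetry $\s\mapsto-\s$, the bound $|x|\prec n$ follows once we show, for each $r$, that
\begin{equation}\label{eq:planted}
\E\Big[L_t(a)\Big\langle\exp\Big(h\sum_{i\in I_r}\s_i\s_i'\Big)\Big\rangle\Big]\le N^C .
\end{equation}
For $i<j$, let $J_{ij}=J_{ji}$ be the coefficient of $\s_i\s_j$ in $H_{a,t}$. Under $L_t(a)\PP$, these variables are obtained by drawing a uniform $\s^*$ and then independent $J_{ij}\sim\mathcal N(t\lambda_{ij}\s_i^*\s_j^*,t\lambda_{ij})$. The Gibbs measure is the conditional law of $\s^*$.

We compare with percolation, following \cite{AbbeBoix,PW}. One edge at a time, replace $J_{ij}$ by an observation that reveals $\s^*_i\s^*_j$ with probability $1-e^{-\lambda_{ij}}$ and otherwise reveals nothing. For any set $S$, this does not decrease the second moment of the conditional mean of $\s^*_S=\prod_{l\in S}\s^*_l$. To see this, condition on the other observations. The mean of $\s^*_S$ given $\s_i^*\s_j^*$ is affine in $\s_i^*\s_j^*$, so it suffices to compare the variances of the updated mean of $\s_i^*\s_j^*$. For the Gaussian observation of strength $\lambda$, this mean solves $dm_\lambda=(1-m_\lambda^2)\,d\mathsf b_\lambda$ for a Brownian motion $\mathsf b$. So $v(\lambda)=\E(1-m_\lambda^2)$ satisfies $v'\ge-v$. The variance $v(0)-v(t\lambda_{ij})$ is thus at most $(1-e^{-\lambda_{ij}})v(0)$, which is its value for the new observation.

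After all replacements, the squared conditional mean of $\s_S^*$ is the indicator that $S$ meets every cluster $U$ of revealed edges in an even set. The exponential in \eqref{eq:planted} is a combination of the monomials $\s_S\s'_S$ with nonnegative coefficients. The left side of \eqref{eq:planted} is therefore at most $\E\prod_U\cosh(h|U|)$. Mark each vertex independently with probability $1-e^{-h}$, and let $V$ be the total size of the clusters containing a mark. Since $\log\cosh v\le2v(1-e^{-v})$ for $v\ge0$, Jensen's inequality over the marks gives
\[
\E\prod_U\cosh(h|U|)\le\E e^{2hV}.
\]

To estimate $V$ we use Sellke's construction \cite{Sellke}, indexing $\lambda$ and $\omega$ by species. Give the vertices independent standard exponential thresholds. Declare $i$ reached once its threshold is at most $h+\sum_{j\text{ reached}}\lambda_{ij}$. By the memoryless property, this reproduces the exploration of the marked clusters. If $\nu_r$ vertices of species $r$ are eventually reached, then exactly $\nu_r$ thresholds in $I_r$ lie below $y_r=h+\sum_s\lambda_{rs}\nu_s$. Hence a given vector $\nu$ has probability at most
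\[
\min_r\PP\big(\mathrm{Bin}(N_r,1-e^{-y_r})\ge\nu_r\big).
\]
Let $\bar\nu_r$ be the mean of this binomial and let $|\nu|=\sum_r\nu_r$. The $y_r$ are bounded, so $\bar\nu_r\le N_r(y_r-cy_r^2)$. Also $\max_ry_r\ge c|\nu|/N$. By \eqref{eq:perron},
\[
\sum_r\omega_r(\nu_r-\bar\nu_r)\ge\sum_r\omega_rN_r(cy_r^2-h).
\]
So if $|\nu|\ge CN^{2/3}$, some $r$ has $\nu_r-\bar\nu_r\ge c|\nu|^2/N$. By Chernoff's bound, $\nu$ then has probability at most $\exp(-(\nu_r-\bar\nu_r)^2/(2\nu_r))\le\exp(-c|\nu|^3/N^2)$. The quantity $2h|\nu|-c|\nu|^3/N^2$ is bounded above, and there are at most $(N+1)^k$ vectors $\nu$. Thus $\E e^{2hV}\le N^C$, which proves \eqref{eq:planted}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}, part 2]
We combine the cavity method \cite{Talagrand} with a recursive moment estimate of the kind used for random matrices \cite{LeeSchnelli}. Put $\eta=n^{-2}$, fix $i\in I_r$, and write $\tau_i=\s_i\s_i'$. Let $\ip\cdot_-$ be the Gibbs average with site $i$ removed from both systems, and let $x^-$ be $x$ with the term $\tau_i$ omitted. Let $\E_i$ integrate over the couplings at $i$. For the cavity field $h(\s)=\sum_{j\ne i}J_{ij}\s_j$ of the first system, put
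\[
\mathsf c=\frac{\cosh h(\s)}{\E_i\cosh h(\s)},\qquad \mathsf s=\frac{\sinh h(\s)}{\E_i\cosh h(\s)} .
\]
The denominator is bounded and does not depend on $\s$. Define $\mathsf c',\mathsf s'$ in the same way for the second system. For a function $\psi$ of $x^-$,
\begin{equation}\label{eq:cavity}
\ip\psi=\frac{\ip{\psi\,\mathsf c\mathsf c'}_-}{\ip{\mathsf c\mathsf c'}_-},\qquad \ip{\tau_i\psi}=\frac{\ip{\psi\,\mathsf s\mathsf s'}_-}{\ip{\mathsf c\mathsf c'}_-}.
\end{equation}
The variables $\mathsf c,\mathsf c'$ are bounded below and have bounded moments, so the bounds of part 1 also hold under $\E\ip\cdot_-$. Overlaps between the two systems satisfy $|x|\le\eps^{-1/2}|\xi|\prec n$. Hence the covariance $C_{vv'}$ of the cavity fields of any two distinct replicas $v,v'$ is bounded and is $O_\prec(\eta)$. For one replica from each system it equals $N_r^{-1/2}(Bx^-)_r$.

Let $p$ be even and take $p$ independent pairs of replicas. For signs $e_v$,
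\[
\E_i\prod_v\exp\big(e_vh_v-\tfrac12\Var h_v\big)=\exp\Big(\sum_{v<v'}e_ve_{v'}C_{vv'}\Big).
\]
Expand the right side as a sum over multigraphs on the replicas and average over the signs. For $\E_i\prod_{l\le p}\mathsf s_l\mathsf s_l'$, only multigraphs with all $2p$ degrees odd survive. For $\E_i\prod_{l\le p}(\mathsf c_l\mathsf c_l'-1)$, inclusion--exclusion leaves only those that have all degrees even and touch every pair. In both cases there are at least $p$ edges, so both expectations are $O(\max|C_{vv'}|^p)$. Consequently, if $\psi\prec1$, then $\ip{\psi\,\mathsf s\mathsf s'}_-\prec\eta$ and $\ip{\psi(\mathsf c\mathsf c'-1)}_-\prec\eta$. By \eqref{eq:cavity},
\begin{equation}\label{eq:cavity2}
\ip\psi=\ip\psi_-+O_\prec(\eta),\qquad \ip{\tau_i\psi}=\ip{\psi\,\mathsf s\mathsf s'}_-+O_\prec(\eta^2).
\end{equation}

Fix unit vectors $e,f\in\R^k$ and let $Y=\ip{(e\cdot\xi)(f\cdot\xi)}-e\cdot f$. Let $Y_-$ be the same expression formed with $x^-$ and $\ip\cdot_-$. Then $Y\prec1$ and $Y-Y_-\prec\eta$. For every $\kappa>0$ we therefore have $|Y^{p-1}-Y_-^{p-1}|\le n^\kappa\eta(|Y|+\eta)^{p-2}$ outside a negligible event. Put $f'=(I-B)^{1/2}f$ and $\psi=f'\cdot x^-$, so that $\psi\prec1$ and $f\cdot\xi=\psi+N_r^{-1/2}\tau_if_r'$.

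Write $\approx$ for equality up to $O(n^{-1+\kappa}\E(|Y|+\eta)^{p-2})$ for every $\kappa>0$, and note that $\sqrt N\eta^2=n\eta=n^{-1}$. Symmetry among the sites of $I_r$ and \eqref{eq:cavity2} give
\begin{align*}
\E\big[(\ip{x_r\,f\cdot\xi}-f'_r)Y^{p-1}\big]
&=\sqrt{N_r}\,\E\big[\ip{\tau_i\psi}Y^{p-1}\big]
\approx\sqrt{N_r}\,\E\big[\ip{\psi\,\mathsf s\mathsf s'}_-Y_-^{p-1}\big]\\
&=\sqrt{N_r}\,\E\big[\ip{\psi\sinh(N_r^{-1/2}(Bx^-)_r)}_-Y_-^{p-1}\big]\\
&\approx\E\big[\ip{\psi\,(Bx^-)_r}_-Y_-^{p-1}\big]
\approx\E\big[\ip{(Bx)_r\,f\cdot\xi}Y^{p-1}\big].
\end{align*}
In the second line we applied $\E_i$. In the last step we used \eqref{eq:cavity2} for the function $n^{-1}\psi(Bx^-)_r$. Subtract the final expression from the first, multiply by the $r$-th entry of $(I-B)^{-1/2}e$, and sum over $r$. That vector has norm at most $\eps^{-1/2}\le n^{1-\delta}$, and the sum equals $\E Y^p$. Therefore
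\[
\|Y\|_p^p\le Cn^{-\delta+\kappa}(\|Y\|_p+\eta)^{p-2}.
\]
Either $\|Y\|_p\le\eta$ or $\|Y\|_p^2\le Cn^{-\delta+\kappa}$. Since $p$ and $\kappa$ are arbitrary, $Y\prec n^{-\delta/2}$.
\end{proof}

The next proof uses that we move along the critical surface and not across it.

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $\dot a$ be a bounded tangent vector to $\cC$ at $a$. Differentiating $\rho(a\circ a)=1$ gives $w^T(a\circ\dot a)w=0$. For distinct replicas $\s^j,\s^l$ with overlap vector $x$, Lemma \ref{lem:overlap}(1) then gives
\[
S_{jl}:=\tfrac12x^T(\dot a\circ\dot a)x\prec n^2,\qquad S'_{jl}:=\tfrac12x^T(a\circ\dot a)x\prec n .
\]
Extend $H_a$ linearly in $a$. The derivative of $\log L$ along $\dot a$ is $\ip V$, where $V(\s)=H_{\dot a}(\s)-\E H_{\dot a}(\s)H_a(\s)$. For $J\subset\{1,\dots,q\}$ write $V_J=\prod_{j\in J}V(\s^j)$. If $\varphi$ is a deterministic function of $q$ replicas and $l\in J$, Gaussian integration by parts yields
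\[
\E\ip{\varphi V_J}=\sum_{j\in J\setminus\{l\}}\E\ip{\varphi S_{jl}V_{J\setminus\{j,l\}}}+\E\Big\langle\varphi\Big(\sum_{j\le q,\,j\ne l}S'_{jl}-qS'_{q+1,l}\Big)V_{J\setminus\{l\}}\Big\rangle .
\]
The term $j=l$ has been cancelled by the centering in $V$. Iterating, we write $\E\ip V^p$ as a bounded number of terms, each with $j$ factors $S$ and $p-2j$ factors $S'$ for some $j$. Hence $\|\ip V\|_p=O(n^{1+\kappa})$ for all even $p$ and all $\kappa>0$.

Regard $\log L$ as a function on $[0,1]^d$, and divide this cube into cubes of side $r\asymp n^{-1-\delta}$. For $p>d$, Morrey's inequality bounds the oscillation on a small cube by $Cr(r^{-d}\int|\nabla\log L|^p)^{1/p}$, the integral being over that cube. The oscillation therefore has $p$-th moment $O(n^{-\delta p/2})$ for every large $p$. Let $\cA$ contain the image of one point from each small cube, and take a union bound.
\end{proof}

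\begin{proof}[Proof of Lemma \ref{lem:window}]
We first show that
\begin{equation}\label{eq:truncated}
\E[L^2;L\le n^y]\ge n^{1-o(1)}.
\end{equation}
Fix $\gamma\in(1,2)$. Jensen's inequality and \eqref{eq:laplace} give $\E L_{t_+}^\gamma\ge\E L_{t_-}^\gamma\ge cn^{(1-\delta)\gamma(\gamma-1)/2}$. The second moment bound gives $\E[L_{t_+}^\gamma;L_{t_+}>n^y/2]\le Cn^{1+\delta-(2-\gamma)y}$. Since $y>3/2$,
\[
\tfrac12\gamma(\gamma-1)=1-\tfrac12(2-\gamma)(\gamma+1)>1-(2-\gamma)y,
\]
so the latter quantity is of smaller order when $\delta$ is small. By \eqref{eq:last}, we deduce that $\E[L^\gamma;L\le n^y]\ge cn^{(1-\delta)\gamma(\gamma-1)/2}$. H\"older's inequality gives $\E[L^2;L\le n^y]\ge cn^{(1-\delta)(\gamma-1)}$. Letting $\delta\to0$ and then $\gamma\to2$ proves \eqref{eq:truncated}.

Let $\Omega=\{|\log L-y\ell|\le C_0\}$, with $C_0$ chosen below. Let $f:\R\to[0,1]$ equal $1$ on $(-\infty,y\ell]$ and $0$ on $[y\ell+1,\infty)$, with $|f'|+|f''|\le C$. By \eqref{eq:truncated}, it suffices to prove that for every $\kappa>0$,
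\begin{equation}\label{eq:hardy}
\E[L^2f(\log L)]\le n^\kappa\,\E[L^2;\Omega]+o(1).
\end{equation}

Recall that $\pi(\tau)=2^{-N}e^{x(\tau)^TAx(\tau)/2}$. Let $\E_\tau$ denote expectation when $H_a(\s)$ is replaced, both in $L$ and in $\ip\cdot$, by
\[
H_a(\s)+\frac12\sum_{i,j}\lambda_{ij}\s_i\s_j(1+\tau_i\tau_j),
\]
the deterministic normalization of $L$ being unchanged. We have, for any function $\varphi$,
\begin{equation}\label{eq:twoplant}
\E\big[L^2\ip{\varphi(L,\s^1\s^2,\s\s^1,\s\s^2)}\big]=\sum_\tau\pi(\tau)\,\E_\tau\ip{\varphi(L,\tau,\s,\s\tau)} .
\end{equation}
To see this, expand the sum over $\s^1,\s^2$, shift the Gaussian disorder, and apply the gauge transformation that sends $\s^1$ to $(1,\dots,1)$.

Put $m(\tau)=\E_\tau f(\log L)$. We show that $m$ depends very weakly on each $\tau_i$. The coordinate $\tau_i$ enters the shifted Hamiltonian only through the term $\s_i\zeta$, where $\zeta=\sum_{j\ne i}\lambda_{ij}\s_j(1+\tau_i\tau_j)$. We have $|\zeta|\le C_2$ and $\zeta^2\le CN^{-1}(1+|x(\s)|^2+|x(\s\tau)|^2)$. Multiply this term by $\theta\in[-1,1]$, and denote the resulting objects by $L^{(\theta)}$, $\ip\cdot_\theta$ and $\chi(\theta)=\E f(\log L^{(\theta)})$. Then $\chi(1)=m(\tau)$, and $m_i(\tau):=\chi(0)$ does not depend on $\tau_i$.

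Changing the signs of $\s_i$ and of the couplings $J_{ij}$ shows that $\chi$ is even, so $\chi'(0)=0$. Differentiating twice,
\[
|\chi''(\theta)|\le C\,\E\big[\ip{\zeta^2}_\theta;\ y\ell\le\log L^{(\theta)}\le y\ell+1\big].
\]
Moving $\theta\in[0,1]$ to $1$ changes $\log L^{(\theta)}$ by at most $C_2$, and the Gibbs weights by a factor at most $e^{2C_2}$. With $C_0=C_2+1$, we obtain
\begin{equation}\label{eq:flip}
|m(\tau)-m_i(\tau)|\le\frac CN\,\E_\tau\big[\ip{1+|x(\s)|^2+|x(\s\tau)|^2};\Omega\big].
\end{equation}

We now integrate by parts against $\pi$. After normalization, $\pi$ is a critical Curie--Weiss measure, under which $\tau_i$ has conditional mean $\tanh h_i$ with $h_i=\sum_{j\ne i}\lambda_{ij}\tau_j$. Let $q=\sum_i\omega_i\tau_i=w\cdot x(\tau)$ and $q_i=q-\omega_i\tau_i$. Neither $q_i$ nor $m_i$ depends on $\tau_i$, so $\sum_\tau\pi(\tau)(\tau_i-\tanh h_i)q_im_i=0$. Define
\[
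\Theta(\tau)=\sum_i\omega_i(\tau_i-\tanh h_i)q_i=q\sum_i\omega_i(\tau_i-\tanh h_i)-\sum_i\omega_i^2(1-\tau_i\tanh h_i).
\]
Using \eqref{eq:flip}, the bound $\sum_i\omega_i\le\sqrt N$, and then \eqref{eq:twoplant}, we get
\[
\Big|\sum_\tau\pi(\tau)m(\tau)\Theta(\tau)\Big|\le\frac C{\sqrt N}\,\E\big[L^2\ip{(1+|x(\s^1\s^2)|)(1+|x(\s\s^1)|^2+|x(\s\s^2)|^2)};\Omega\big].
\]
The Gibbs average on the right is $O_\prec(n^3)$ by Lemma \ref{lem:overlap}(1), and $n^3=\sqrt N$. Since $L\le N^C$ on $\Omega$, the right side is at most $n^{\kappa/2}\E[L^2;\Omega]+o(1)$.

It remains to evaluate the left side. By \eqref{eq:perron}, the linear terms in $\Theta$ cancel up to the diagonal:
\[
\sum_i\omega_i(\tau_i-h_i)=\sum_i\omega_i\lambda_{ii}\tau_i=O(N^{-1/2}).
\]
Also $|h_i|\le CN^{-1/2}(1+|x(\tau)|)$ and $|h_i-\tanh h_i|\le|h_i|^3$. Hence
\[
\Theta(\tau)=-1+O\Big(\frac{(1+|x(\tau)|)^4}N+\frac{1+|x(\tau)|}{\sqrt N}\Big),
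\]
and Lemma \ref{lem:overlap}(1) gives $\ip{\Theta(\s^1\s^2)}=-1+O_\prec(n^{-2})$. Since $L^2f(\log L)\le N^C$, \eqref{eq:twoplant} shows that
\[
\sum_\tau\pi(\tau)m(\tau)\Theta(\tau)=-(1+o(1))\,\E[L^2f(\log L)]+o(1).
\]
This proves \eqref{eq:hardy} and the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AbbeBoix} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

\bibitem{ALR} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112:3--20, 1987.

\bibitem{Arguin} L.-P. Arguin. Extrema of log-correlated random variables: principles and examples. arXiv:1601.00582.

\bibitem{Barra} A.~Barra, P.~Contucci, E.~Mingione, and D.~Tantari. Multi-species mean field spin glasses. Rigorous results. \emph{Ann. Henri Poincar\'e}, 16:691--708, 2015.

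\bibitem{Berestycki} N.~Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.}, 22, 2017.

\bibitem{Chatterjee} S.~Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

\bibitem{WKChen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

\bibitem{ChenLam} W.-K. Chen and W.-K. Lam. Order of fluctuations of the free energy in the SK model at critical temperature. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 16:809--816, 2019.

\bibitem{YChen} Y.~Chen. Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392.

\bibitem{CLSX} Y.~Cheng, S.-H. Liu, Q.-M. Shao, and J.-Y. Xu. Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model. arXiv:2609.07446.

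\bibitem{CWL} E.~W. Collins-Woodfin and H.~G. Le. Order of fluctuations of the free energy in the positive semi-definite MSK model at critical temperature. arXiv preprint, January 2025.

\bibitem{CN} F.~Comets and J.~Neveu. The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.}, 166:549--564, 1995.

\bibitem{CookZeitouni} N.~Cook and O.~Zeitouni. Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.}, 73, 2020.

\bibitem{DeyKang} P.~S. Dey and T.~Kang. Fluctuations for the Sherrington--Kirkpatrick spin glass model near the critical temperature. arXiv:2603.05636.

\bibitem{DeyWu} P.~S. Dey and Q.~Wu. Fluctuation results for multi-species Sherrington--Kirkpatrick model in the replica symmetric regime. \emph{J. Stat. Phys.}, 185, Paper No.~22, 2021.

\bibitem{DuHuang} H.~Du and B.~Huang. Fluctuations of the Sherrington--Kirkpatrick free energy at critical temperature. arXiv:2607.02172.

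\bibitem{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{LeeSchnelli} J.~O. Lee and K.~Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields}, 171, 2018.

\bibitem{Panchenko} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.}, 43:3494--3513, 2015.

\bibitem{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46, 2018.

\bibitem{ParisiRizzo} G.~Parisi and T.~Rizzo. Phase diagram and large deviations in the free energy of mean-field spin glasses. \emph{Phys. Rev. B}, 79:134205, 2009.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

\bibitem{Schertzer} A.~Schertzer. The order of free energy fluctuations in the critical Sherrington--Kirkpatrick model revisited. arXiv:2606.21360.

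\bibitem{Sellke} T.~Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.}, 20:390--394, 1983.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.}, 35:1792--1796, 1975.

\bibitem{Talagrand} M.~Talagrand. \emph{Mean field models for spin glasses}, Volumes I and II. Springer, 2011.

\end{thebibliography}

\end{document}
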